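\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hU}{\widehat U}
\newcommand{\ent}{\mathsf{h}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}

\title{Likelihoods in One Call:\\ Sharp Guarantees for Normalized Energies\\ Learned by Space-Time Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

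\begin{document}
\maketitle

\begin{abstract}
Diffusion models learn the gradient of a log-density, and recovering the log-density itself takes many network calls. \citet{guth2025} proposed to train an energy network by matching its derivatives in both the input and the noise level, and to read off a normalized log-density in one call. Their justification is qualitative. It leaves open whether a small value of this \emph{dual score matching} loss forces the learned log-density to be accurate, and for which data distributions.

We show that it does for every data distribution, once the largest noise level is comparable to the spread of the data. For compactly supported data in $\R^d$, an excess loss $\ell$ gives a root-mean-square error of at most $(\sqrt5/2+o(1))L\sqrt{\ell}$ nats per dimension, up to a negligible bias. Here $L$ is the logarithm of the ratio of the extreme noise variances, and the constant $\sqrt5/2$ is optimal as $d\to\infty$. We use the correspondence of \citet{qin2023} between score matching losses and tempered diffusions. It also shows how to do better. Dual score matching amplifies the score error by $\sqrt d$ however its two terms are weighted, whereas preconditioning along a rough estimate of the probability flow gives a regression loss with no dimension factor. Finally, we show that the score alone cannot give fast evaluation: constant accuracy takes $\widetilde\Theta(d)$ calls to a score oracle, even an exact one.
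\end{abstract}

\section{Introduction}

Diffusion models represent a distribution $\mu$ on $\R^d$ through the scores $\nabla\log p_t$ of its Gaussian convolutions $p_t=\mu*\cN(0,tI)$. Scores can be fit by regression, and a small regression error suffices for sampling under very weak conditions on $\mu$ \citep{benton2024}. Other tasks, such as comparing the probabilities of two data points or estimating entropies and free energies, need the value of the log-density. This value can be computed by integrating over noise levels \citep{song2021,kong2023}. The best general guarantee we know of, due to \citet{chewi2025}, uses polynomially many score calls per point and multiplies the score error by about $\sqrt d$.

\citet{guth2025} proposed a direct alternative. They fit a function $\hU(y,t)$ to the energy $U(y,t)=-\log p_t(y)$ by regressing both $\nabla_y\hU$ and $\partial_t\hU$. They fix the remaining additive constant at the largest noise level, where $p_t$ is nearly Gaussian, and evaluate $\hU$ at the smallest one. They argue that the derivatives determine the energy because the joint law of $(y,t)$ has a connected support, and they test this numerically. But connectedness gives no rate. A mixture of two distant Gaussians also has a connected support, and score matching recovers its mode weights exponentially poorly \citep{koehler2023}. This leaves the following question.

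\begin{quote}
\emph{Does a small space-time regression loss force the normalized log-density to be accurate, for an arbitrary model and arbitrary data? If so, by how much is the error amplified?}
\end{quote}

In this paper, we answer both parts, with the sharp leading constant. Our starting point is an idea of \citet{qin2023}. A generalized score matching loss is the Dirichlet form of a diffusion, so modifications that speed up the diffusion, such as lifting and preconditioning, improve the loss. Our results are the following.

\begin{enumerate}[leftmargin=*]
\item {\bf A general framework} that bounds the error of a learned log-density by the excess loss and an electrical resistance of the associated diffusion, measured between the smallest and the largest noise level (Theorem~\ref{t:frame}).

\item A {\bf sharp guarantee for dual score matching} (Theorem~\ref{t:dual}). It needs no smoothness, isoperimetry or bound on the number of modes, and a version in probability holds for every distribution on $\R^d$. We determine the amplification of the mean absolute error up to a factor $1+o(1)$ for \emph{each} compactly supported distribution (Theorem~\ref{t:lower}).

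\item A {\bf preconditioned loss with a dimension-free guarantee} (Theorem~\ref{t:transport}). It is still a least-squares problem in first derivatives, and evaluation still takes one call.

\item The {\bf cost of evaluation from the score alone} (Theorem~\ref{t:oracle}). At constant accuracy, $\Omega(d)$ calls are necessary and $\widetilde O(d)$ suffice.
\end{enumerate}

\subsection{Discussion and related work}

{\bf Score matching and mixing:} \citet{koehler2023} related the efficiency of score matching to the Poincar\'e constant of the data. \citet{qin2023} extended this to general diffusions. They also proved that a Gaussian mixture, lifted by a continuous noise level, has a Poincar\'e constant polynomial in the dimension and the diameter. We borrow their lift, their use of preconditioning, and their decomposition into Gaussian components, which builds on \citet{ge2018}. Their conclusion concerns the asymptotic variance of parameter estimates in a well-specified family. Here the model is an arbitrary function, which need not be normalized or solve the heat equation. A Poincar\'e inequality also does not answer our question by itself. It controls an average over noise levels, while the model is normalized and evaluated at two single levels, each of probability zero. We need a trace inequality.

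\paragraph{Likelihoods from diffusion models:} Time scores, and their integration together with the spatial score along a path, appear in \citet{choi2022}. The regression form of the time loss is due to \citet{guth2025} and \citet{yu2025}. Other ways to tie noise levels together include classifying the noise level \citep{yadin2024} and penalizing the Fokker--Planck residual \citep{lai2023}. We measure accuracy at points drawn from the data, as in the PAC density estimation of \citet{chewi2025}. Like their reduction, our theorems start from a population regression error and do not address how a network attains it.

\paragraph{Tempering with transport:} Moving the state along a velocity field while the temperature changes goes back at least to \citet{vaik2008}. The kinetic energy of an annealing path controls annealed Langevin dynamics in \citet{guo2025}, and the same quantity appears in our resistance.

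\section{Preliminaries}

\subsection{Noisy energies}

Let $X\sim\mu$ and $Z\sim\cN(0,I_d)$ be independent. Write $Y_t=X+\sqrt t\,Z$, let $p_t$ be its density, and let $U(y,t)=-\log p_t(y)$. The noise level ranges over $[t_0,t_1]$ with $t_0>0$, and throughout
\[
L:=\log(t_1/t_0)\ge 1 .
\]
The goal is to evaluate $\log p_{t_0}$. We write $\nabla$ for the gradient in $y$ and $\ent$ for differential entropy. Under $\E_{p_t}$, functions are evaluated at $(Y_t,t)$.

A function on $\R^d\times[t_0,t_1]$ is \emph{admissible} if it is $C^1$, and it and its first derivatives grow at most polynomially in $y$, uniformly in $t$. All models $\hU$ are assumed admissible. The next lemma is standard and is proved in Appendix~\ref{a:prelim}.

\begin{lemma}[Denoising identities]\label{l:tweedie}
For every $\mu$, the energy $U$ is admissible and
\[
\nabla U(Y_t,t)=\E\Big[\frac{Z}{\sqrt t}\,\Big|\,Y_t\Big],\qquad
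\partial_tU(Y_t,t)=\E\Big[\frac{d-\|Z\|^2}{2t}\,\Big|\,Y_t\Big].
\]
In particular, $t\,\E_{p_t}\|\nabla U\|^2\le d$, $\ \E_{p_t}\partial_tU=0$ and $t^2\,\E_{p_t}(\partial_tU)^2\le d/2$.
\end{lemma}

Most statements use the following assumption. Corollary~\ref{c:any} treats unbounded data.

\begin{assumption}\label{a:main}
The support of $\mu$ has diameter at most $D$, and $t_1\ge 3D^2$.
\end{assumption}

The \emph{probability flow} has velocity $v^*=\frac12\nabla U$, and the heat equation reads $\partial_tp_t+\mathrm{div}(p_tv^*)=0$. Under Assumption~\ref{a:main}, the Hessian $\nabla^2U=I/t-\Cov(X\mid Y_t=y)/t^2$ is bounded. Hence the equation $\dot\xi_t=v^*(\xi_t,t)$ has global solutions, and $\xi_{t_0}\sim p_{t_0}$ implies $\xi_t\sim p_t$ for all $t$ \citep{song2021}. De Bruijn's identity and Lemma~\ref{l:tweedie} give
\begin{equation}\label{e:H}
H:=\ent(p_{t_1})-\ent(p_{t_0})=\frac12\int_{t_0}^{t_1}\E_{p_t}\|\nabla U\|^2\,dt\ \in\ [0,\,dL/2].
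\end{equation}

\subsection{Space-time score matching}

\begin{defn}[Space-time loss]\label{d:loss}
Fix $\lambda>0$ and a measurable field $v(y,t)\in\R^d$ of polynomial growth. With all functions evaluated at $(Y_t,t)$, let
\[
\mathrm{Loss}_{v,\lambda}(\hU)=\int_{t_0}^{t_1}\E\bigg[\Big\|\nabla\hU-\frac{Z}{\sqrt t}\Big\|^2
+\lambda t\Big(\partial_t\hU-\frac{d-\|Z\|^2}{2t}+\Big\langle v,\nabla\hU-\frac{Z}{\sqrt t}\Big\rangle\Big)^2\bigg]dt .
\]
\end{defn}

This loss can be estimated from samples of $\mu$. For an admissible $f$, define
\[
\cS(f)=\int_{t_0}^{t_1}\E_{p_t}\|\nabla f\|^2dt,\qquad
\cT_v(f)=\int_{t_0}^{t_1}t\,\E_{p_t}\big(\partial_tf+\langle v,\nabla f\rangle\big)^2dt,\qquad
\cE_{v,\lambda}=\cS+\lambda\cT_v .
\]
By Lemma~\ref{l:tweedie}, the regression residuals at $U$ have conditional mean zero given $Y_t$. Therefore
\[
\mathrm{Loss}_{v,\lambda}(\hU)-\mathrm{Loss}_{v,\lambda}(U)=\cE_{v,\lambda}(\hU-U).
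\]
The term $\cS(\hU-U)$ is the usual integrated score error from the analysis of diffusion samplers.

Let $\pi$ be the law of $(Y_t,t)$ when $\log t$ is uniform. Then $\cE_{v,\lambda}(f)/L=\E_\pi\langle\nabla_{y,t}f,M\nabla_{y,t}f\rangle$, where
\begin{equation}\label{e:M}
M(y,t)=t\begin{pmatrix}I_d&0\\0&0\end{pmatrix}+\lambda t^2\begin{pmatrix}v\\1\end{pmatrix}\begin{pmatrix}v\\1\end{pmatrix}^{\!\top}.
\end{equation}
In the correspondence of \citet{qin2023}, this is the Dirichlet form of a tempered diffusion with stationary law $\pi$ and diffusion matrix $M$. The diffusion runs Langevin dynamics in $y$, and carries $y$ along $v$ whenever $t$ moves.

Following \citet{guth2025}, we estimate $-\log p_{t_0}(y)$ by
\begin{equation}\label{e:est}
\widehat F(y)=\hU(y,t_0)-\E_{p_{t_1}}\hU+\tfrac d2\log(2\pi e t_1),
\qquad\text{and set}\qquad \err(y)=\widehat F(y)+\log p_{t_0}(y).
\end{equation}
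The constant $\E_{p_{t_1}}\hU$ is computed once, after training. With $f=\hU-U$ and $\bar m(t)=\E_{p_t}f$, we have
\begin{equation}\label{e:err}
\err(y)=f(y,t_0)-\bar m(t_1)-b,\qquad b=\ent(p_{t_1})-\tfrac d2\log(2\pi e t_1).
\end{equation}
The bias $b$ is the mutual information $I(X;Y_{t_1})$. Under Assumption~\ref{a:main} it satisfies
\begin{equation}\label{e:bias}
0\le b\le \frac{\E\|X-\E X\|^2}{2t_1}\le\frac{D^2}{4t_1}.
\end{equation}
Making it small by increasing $t_1$ costs only a logarithm in $L$.

\subsection{Gaussian inequalities}

Write $\|\cdot\|_\gamma$ for the $L^2$ norm under $\cN(0,I_d)$. Let $g$ be $C^1$, with $g$ and $\nabla g$ of polynomial growth. The Gaussian Poincar\'e inequality states that $\Var g(Z)\le\|\nabla g\|_\gamma^2$ \citep{bakry2014}. We also use the standard bound
\begin{equation}\label{e:weight}
A:=\big(\E\,\|Z\|^2g(Z)^2\big)^{1/2}\le\sqrt d\,\|g\|_\gamma+2\|\nabla g\|_\gamma .
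\end{equation}
Indeed, integration by parts gives $A^2=d\|g\|_\gamma^2+2\E[g\langle Z,\nabla g\rangle]\le d\|g\|_\gamma^2+2A\|\nabla g\|_\gamma$, and solving for $A$ gives \eqref{e:weight}.

\section{A Framework for Analyzing Learned Energies}

This section bounds the error of \eqref{e:est} for every loss in Definition~\ref{d:loss}. The relevant quantity is
\[
\cR_{v,\lambda}=\cA(v)+\frac L\lambda,\qquad\text{where}\qquad \cA(v)=\int_{t_0}^{t_1}\E_{p_t}\|v-v^*\|^2dt .
\]

\begin{theorem}[Main, error of the normalized energy]\label{t:frame}
Under Assumption~\ref{a:main}, every model $\hU$ satisfies
\[
\E_{p_{t_0}}|\err|\le\Big(\sqrt{\cR_{v,\lambda}}+\sqrt2\Big)\sqrt{\cE_{v,\lambda}(\hU-U)}+\frac{D^2}{4t_1}.
\]
\end{theorem}

\begin{remark}
The field $p_t(y)\,(v^*,1)$ is a divergence-free unit current from level $t_0$ to level $t_1$, and $\cR_{v,\lambda}$ is its energy for the conductances $L\pi M$. By Thomson's principle, it bounds the resistance between the two levels. It takes over the role that the Poincar\'e constant has in parameter estimation.
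\end{remark}

The proof moves the error to a high noise level, where all components of the mixture overlap. For $x\in\R^d$, let $m_x(t)$ and $V_x(t)$ be the mean and variance of $f(x+\sqrt tZ,t)$, so that $\bar m(t)=\E m_X(t)$. The following $\chi^2$ argument is known \citep{ge2018,chen2021}.

\begin{lemma}[Mixing between components]\label{l:between}
Suppose the support of $\mu$ has diameter at most $D$. For every admissible $f$,
\[
\Var\big(m_X(t)\big)\le\tfrac12\big(e^{D^2/t}-1\big)\,\E V_X(t).
\]
Consequently, $\Var_{p_t}(f)\le 2t\,\E_{p_t}\|\nabla f\|^2$ whenever $t\ge D^2$.
\end{lemma}

\begin{proof}
The $\chi^2$-divergence of $\cN(x,tI)$ from $\cN(x',tI)$ equals $e^{\|x-x'\|^2/t}-1$. By Cauchy--Schwarz, $(m_x-m_{x'})^2\le(e^{D^2/t}-1)V_{x'}$ for $x,x'$ in the support. Averaging over two independent draws from $\mu$ proves the first claim. For the second, use $\Var_{p_t}(f)=\E V_X+\Var(m_X)$, the Gaussian Poincar\'e inequality $\E V_X\le t\,\E_{p_t}\|\nabla f\|^2$, and $1+(e-1)/2<2$.
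\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:frame}]
Let $f=\hU-U$. The measure $dt/t$ gives mass one to $[t_1/e,t_1]\subseteq[t_0,t_1]$. So some $u$ in this interval has $u\,\E_{p_u}\|\nabla f\|^2\le\cS(f)$. Since $u\ge D^2$, Lemma~\ref{l:between} gives $\Var_{p_u}(f)\le2\cS(f)$.

Let $\xi_t\sim p_t$ follow the probability flow, and put $\rho(t)=\E_{p_t}|\partial_tf+\langle v^*,\nabla f\rangle|=\E|\frac{d}{dt}f(\xi_t,t)|$. Then
\begin{align*}
\E|f(\xi_{t_0},t_0)-\bar m(t_1)|
&\le\E|f(\xi_{t_0},t_0)-f(\xi_u,u)|+\E|f(\xi_u,u)-\bar m(u)|+|\bar m(u)-\bar m(t_1)|\\
&\le\int_{t_0}^u\rho\,dt+\sqrt{2\cS(f)}+\int_u^{t_1}\rho\,dt .
\end{align*}
Write $v^*=v+(v^*-v)$. By Cauchy--Schwarz, applied first to each integral and then to their sum,
\[
\int_{t_0}^{t_1}\rho\,dt\le\sqrt{L\,\cT_v(f)}+\sqrt{\cA(v)\,\cS(f)}\le\sqrt{\cR_{v,\lambda}\,\cE_{v,\lambda}(f)} .
\]
The theorem now follows from \eqref{e:err} and \eqref{e:bias}.
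\end{proof}

\section{Benefits of Annealing: Dual Score Matching}\label{s:dual}

Dual score matching is the case $v=0$, $\lambda=1/d$, and in this section we write $\cE=\cE_{0,1/d}$. In the scaling of \citet{guth2025}, the excess loss of $\hU=U+f$ is
\[
\ell(f)=\E_\pi\Big[\frac td\|\nabla f\|^2+\frac{t^2}{d^2}(\partial_tf)^2\Big]=\frac{\cE(f)}{dL}.
\]
By \eqref{e:H} we have $\cA(0)=H/2$, so
\[
\cR:=\cR_{0,1/d}=dL+H/2\ \in\ [\,dL,\ 5dL/4\,].
\]
Theorem~\ref{t:frame} thus bounds the mean absolute error. Its proof does not bound the mean square, because $v^*$ is unbounded. A different argument gives the mean-square bound with the same worst-case leading constant. Set
\[
K=\tfrac12\sqrt{5dL}+4d^{1/4}.
\]

\begin{theorem}[Main, accuracy of dual score matching]\label{t:dual}
Under Assumption~\ref{a:main}, every admissible $f$ satisfies the trace inequality
\begin{equation}\label{e:trace}
\sup_{t\in[t_0,t_1]}\ \E_{p_t}\big(f-\bar m(t_1)\big)^2\le K^2\,\cE(f).
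\end{equation}
Consequently, every model $\hU$ with excess loss $\ell=\ell(\hU-U)$ satisfies
\[
\frac1d\Big(\E_{p_{t_0}}\err^2\Big)^{1/2}\le\Big(\frac{\sqrt5}2+\frac4{d^{1/4}}\Big)L\sqrt\ell+\frac{D^2}{4dt_1}.
\]
\end{theorem}

The first consequence quantifies the connectedness invoked by \citet{guth2025}.

\begin{corollary}[Poincar\'e constant of the joint law]
Under Assumption~\ref{a:main}, the least $C$ such that $\Var_\pi(f/d)\le C\,\ell(f)$ for all admissible $f$ satisfies $L^2/12\le C\le27L^2$.
\end{corollary}

\begin{proof}
Average \eqref{e:trace} over $t$ and use $K^2\le27dL$. For the lower bound, $f=\log t$ has variance $L^2/12$ and $\ell(f)=1/d^2$.
\end{proof}

The second removes all conditions on the data. Training is unchanged, and outliers are discarded only when the normalizing constant is computed.

\begin{corollary}[Arbitrary data]\label{c:any}
Let $\mu$ be any probability measure on $\R^d$. Let $B$ be a closed ball of diameter $D$ with $\mu(B)\ge1-\eta\ge\frac12$, and let $t_1\ge3D^2$. In \eqref{e:est}, replace $\E_{p_{t_1}}\hU$ by $\E[\hU(Y_{t_1},t_1)\mid X\in B]$. Then for every $\delta>0$, with probability at least $1-\eta-\delta$ over $y\sim p_{t_0}$,
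\[
|\err(y)|\le K\sqrt{\cE(\hU-U)/\delta}+\frac{D^2}{4t_1}+2\eta .
\]
\end{corollary}

The proof is in Appendix~\ref{a:dual}. That appendix also proves that the constants above cannot be improved.

\begin{theorem}[Matching lower bounds]\label{t:lower}
Let $\varepsilon>0$.
\begin{enumerate}[leftmargin=*]
\item For every $\mu$ satisfying Assumption~\ref{a:main}, some model has $\cE(\hU-U)=\varepsilon^2$ and $\E_{p_{t_0}}\err\le-\varepsilon\sqrt{\cR-L/8}$.
\item For $\mu=\delta_0$ and $d\ge4$, some model has $\cS(\hU-U)=\varepsilon^2$, $\ \cT_0(\hU-U)=0$ and $\E_{p_{t_0}}\err\le-\frac\varepsilon2\sqrt{(d-2)L-2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
By part 1, the factor $\sqrt{\cR}+\sqrt2$ in Theorem~\ref{t:frame} is optimal up to $1+O(d^{-1/2})$ for each $\mu$. A point mass has $\cR=5dL/4$, so $K$ is optimal up to $1+O(d^{-1/4})$. By part 2, no choice of $\lambda$ avoids a factor of order $\sqrt{dL}$ when $v=0$.
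\end{remark}

\begin{remark}
The models in Theorem~\ref{t:lower} report a test negative log-likelihood \emph{below} the true entropy, which an exactly normalized density cannot do. More generally, our guarantees concern typical points and do not say that $e^{-\widehat F}$ integrates to one. The loss cannot imply this. A unit-width well of depth $\|y_0\|^3$ at a distant point $y_0$ has vanishing cost as $\|y_0\|\to\infty$, while its mass diverges.
\end{remark}

\subsection{Bounding the error at a single noise level}

We prove Theorem~\ref{t:dual} by conditioning on $X$. Let $\cE_x(f)$ be the form $\cE(f)$ computed for the data distribution $\delta_x$. Since $v=0$ does not depend on the data, $\cE(f)=\E\,\cE_X(f)$.

\paragraph{Within a component:} We control the mean and the variance of $f$ at every noise level simultaneously. The variance turns out to be of lower order, which is why the leading constant survives.

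\begin{lemma}\label{l:within}
For every admissible $f$, every $x\in\R^d$ and every $t\in[t_0,t_1]$,
\[
\big(m_x(t)-m_x(t_1)\big)^2\le\tfrac54\,dL\,\cE_x(f)\qquad\text{and}\qquad V_x(t)\le5\sqrt d\,\cE_x(f).
\]
\end{lemma}

\begin{proof}
Put $s=\log t$, and let primes denote derivatives in $s$. Define
\[
g(z,s)=f(x+\sqrt t\,z,t),\qquad \tau(z,s)=t\,(\partial_tf)(x+\sqrt t\,z,t),
\]
and let $G(s)=\|\nabla_zg\|_\gamma$ and $T(s)=\|\tau\|_\gamma$. The chain rule gives
\[
\partial_sg=\tau+\tfrac12\langle z,\nabla_zg\rangle,\qquad \cE_x(f)=\int\big(G^2+T^2/d\big)\,ds .
\]
Admissibility justifies differentiating under the Gaussian expectation.

For the mean, Cauchy--Schwarz gives
\[
|m_x'|\le T+\tfrac{\sqrt d}2G\le\sqrt{5d/4}\,\big(G^2+T^2/d\big)^{1/2}.
\]
Integrating over an interval of length at most $L$ and applying Cauchy--Schwarz again proves the first bound.

For the variance, let $\bar g=g-m_x$. The Gaussian Poincar\'e inequality gives $V_x=\|\bar g\|_\gamma^2\le G^2$. Then \eqref{e:weight} gives $(\E\|Z\|^2\bar g^2)^{1/2}\le(\sqrt d+2)G$. Since $\E\bar g=0$,
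\begin{align*}
|V_x'|=\big|2\E[\bar g\,\tau]+\E[\bar g\,\langle Z,\nabla_zg\rangle]\big|
\le2GT+(\sqrt d+2)G^2\le(2\sqrt d+2)\big(G^2+T^2/d\big),
\end{align*}
where the last step uses $2GT\le\sqrt d\,(G^2+T^2/d)$. Moreover $\int V_x\,ds\le\int G^2ds\le\cE_x(f)$. As $L\ge1$, some noise level has $V_x\le\cE_x(f)$. Integrating $V_x'$ from that level yields $V_x(t)\le(2\sqrt d+3)\cE_x(f)\le5\sqrt d\,\cE_x(f)$.
\end{proof}

\paragraph{Between components:} It remains to join the components at level $t_1$.

\begin{proof}[Proof of Theorem~\ref{t:dual}]
Decompose
\[
f(Y_t,t)-\bar m(t_1)=\big[f(Y_t,t)-m_X(t)\big]+\big[m_X(t)-m_X(t_1)\big]+\big[m_X(t_1)-\bar m(t_1)\big].
\]
By Lemma~\ref{l:within}, the first two terms have second moments at most $5\sqrt d\,\cE(f)$ and $\frac54dL\,\cE(f)$. By Lemmas~\ref{l:between} and \ref{l:within}, the third has second moment at most
\[
\tfrac12\big(e^{1/3}-1\big)\cdot5\sqrt d\,\cE(f)\le\sqrt d\,\cE(f).
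\]
Minkowski's inequality and $\sqrt5+1\le4$ prove \eqref{e:trace}. The bound on $\err$ follows from \eqref{e:err}, \eqref{e:bias}, $\cE=dL\,\ell$ and $\sqrt L\le L$.
\end{proof}

\section{Benefits of Preconditioning: Transported Score Matching}

The factor $\sqrt d$ has a dynamical explanation. At a fixed $y$, a Gaussian component allows $\log t$ to vary by only about $d^{-1/2}$. The unpreconditioned diffusion must then wait for $y$ to adjust. Carrying $y$ along the probability flow removes the wait. The flow is unknown, but a pilot estimate of the score is enough.

\begin{theorem}[Dimension-free guarantee]\label{t:transport}
Let Assumption~\ref{a:main} hold. Let $\hat s$ be a measurable field of polynomial growth with
\[
\int_{t_0}^{t_1}\E_{p_t}\|\hat s-\nabla\log p_t\|^2dt\le\varepsilon_{\rm pilot}^2 .
\]
Take $v=-\hat s/2$ and $\lambda=1$ in Definition~\ref{d:loss}. If $\mathrm{Loss}_{v,1}(\hU)-\mathrm{Loss}_{v,1}(U)\le\varepsilon^2$, then
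\[
\E_{p_{t_0}}|\err|\le\Big(\sqrt{L+\varepsilon_{\rm pilot}^2/4}+\sqrt2\Big)\,\varepsilon+\frac{D^2}{4t_1}.
\]
\end{theorem}

\begin{proof}
Since $v^*=-\frac12\nabla\log p_t$, we have $\cA(v)\le\varepsilon_{\rm pilot}^2/4$. Apply Theorem~\ref{t:frame}.
\end{proof}

\begin{remark}
The pilot error introduces no bias, because $U$ minimizes the loss for every $v$. It only multiplies $\varepsilon$. A pilot with $\varepsilon_{\rm pilot}^2=O(L)$ is too crude for the usual sampling guarantees, yet it gives amplification $O(\sqrt L)$. No accuracy is required of its derivatives.
\end{remark}

\begin{remark}
The gain does not come from rescaling the loss. Measure $y$ in units of $\sqrt t$ and $t$ in units of $t$. The average trace of the matrix \eqref{e:M} is then $d+1/d$ for dual score matching. In Theorem~\ref{t:transport} it is
\[
d+1+\frac1L\int_{t_0}^{t_1}\E_{p_t}\|v\|^2dt\le\frac{3d}2+1+\frac{\varepsilon_{\rm pilot}^2}{2L},
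\]
by \eqref{e:H}. The new loss has comparable total weight, and places part of it on the one direction along which errors accumulate. The target in that direction may be noisier, and we make no claim about the sample size needed to reach a given excess loss.
\end{remark}

\section{The Cost of Evaluating with the Score Alone}

We now ask whether an ordinary score model could be evaluated equally fast. A \emph{score call} returns the score at a pair $(y,t)$ chosen by the algorithm.

\begin{theorem}[Query complexity of the log-density]\label{t:oracle}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item Let $\Delta\ge1$. Suppose a randomized algorithm receives $y\sim p_{t_0}$, makes at most $N$ adaptive calls to the exact score, and estimates $\log p_{t_0}(y)$ within $\Delta$ with probability at least $2/3$. If it does so for every centered Gaussian $\mu$ with covariance at most $t_0I$, then $N+1\ge d/(900\Delta^2)$.
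\item Let $\varepsilon\in(0,1]$ and $\E\|X\|^2\le\varepsilon^2t_1$. Put $N=\lceil4dL^2/\varepsilon^2\rceil$, $\kappa=L/N$ and $u_j=t_0e^{j\kappa}$. Suppose that
\[
\sum_{j=1}^N(e^\kappa-1)\,u_j\,\E_{p_{u_j}}\|\hat s-\nabla\log p_{u_j}\|^2\le\varepsilon^2 .
\]
Then $N$ calls to $\hat s$ give a randomized estimate of $\log p_{t_0}(y)$ whose mean absolute error over $y\sim p_{t_0}$ is at most $4\varepsilon$.
\end{enumerate}
\end{theorem}

The lower bound hides the rank of a random projection in the normalizing constant. Each call reveals $O(\Delta^2/d)$ nats about it. The upper bound uses the path estimator of \citet{sohl2015} and a discretization estimate of the kind proved by \citet{benton2024}. It shows that, for the smoothed density $p_{t_0}$, the $\sqrt d$ amplification can also be avoided with scores alone, at the price of $\widetilde O(d)$ calls per point. Both proofs are in Appendix~\ref{a:oracle}.

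\section{Conclusion}

Matching space and time derivatives determines the normalized log-density at typical points for every data distribution, and the error amplification is governed by a resistance of the associated tempered diffusion. For dual score matching this resistance is $dL+H/2$, and preconditioning along a pilot flow lowers it to $O(L)$. Either loss gives evaluation in one call, where a score oracle needs order $d$ calls. It would be interesting to compare the two losses at finite sample sizes, and to find training objectives that also control the energy away from the data.

\appendix

\section{Preliminaries: proof of Lemma~\ref{l:tweedie}}\label{a:prelim}

On $\R^d\times[t_0,t_1]$, the Gaussian kernel and its derivatives are bounded. So $p_t(y)$ is smooth and positive, and we may differentiate under the integral over $\mu$. This gives the two identities. The moment statements follow from the tower rule, Jensen's inequality and $\Var\|Z\|^2=2d$.

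For admissibility, note that $U\ge\frac d2\log(2\pi t)$. Since some ball has positive mass under $\mu$, we also have $U\le C(1+\|y\|^2)$ for a constant $C$. By Jensen's inequality,
\[
\E\Big[\frac{\|y-X\|^2}{2t}\,\Big|\,Y_t=y\Big]\le\log\E\Big[e^{\|y-X\|^2/(2t)}\,\Big|\,Y_t=y\Big]=U(y,t)-\tfrac d2\log(2\pi t).
\]
Together with the two identities, this shows that $\nabla U$ and $\partial_tU$ grow polynomially. \qed

\section{Dual score matching: remaining proofs}\label{a:dual}

\subsection{Arbitrary data: proof of Corollary~\ref{c:any}}

Let $f=\hU-U$, where $U$ is the energy of $\mu$. It is admissible by Lemma~\ref{l:tweedie}. Let $\mu'=\mu(\cdot\mid B)$, and write $p_t'$, $\bar m'$ and $\cE'$ for the quantities computed under $\mu'$. Since $p_t\ge\mu(B)p'_t$, we have $\mu(B)\cE'(f)\le\cE(f)$.

The measure $\mu'$ satisfies Assumption~\ref{a:main}, and \eqref{e:trace} holds for every admissible function. By Markov's inequality, for $r>0$,
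\[
\Pr\big(|f(Y_{t_0},t_0)-\bar m'(t_1)|>r\big)\le\eta+\mu(B)\frac{K^2\cE'(f)}{r^2}\le\eta+\frac{K^2\cE(f)}{r^2}.
\]
The error equals $f(y,t_0)-\bar m'(t_1)-b'$, where $b'=\E_{p'_{t_1}}U-\frac d2\log(2\pi et_1)$. Cross-entropy is at least entropy, and $U\le-\log p'_t-\log\mu(B)$. Hence
\[
\ent(p'_{t_1})\le\E_{p'_{t_1}}U\le\ent(p'_{t_1})+2\eta .
\]
Applying \eqref{e:bias} to $\mu'$ gives $0\le b'\le D^2/(4t_1)+2\eta$. Letting $r$ decrease to $K\sqrt{\cE(f)/\delta}$ completes the proof. \qed

\subsection{Optimality: proof of Theorem~\ref{t:lower}}

In both parts we take $\hU=U+cf$, with $c>0$ chosen to give the stated loss. Since $b\ge0$, equation \eqref{e:err} gives
\[
\E_{p_{t_0}}\err\le-c\,\big(\E_{p_{t_1}}f-\E_{p_{t_0}}f\big).
\]

\paragraph{Part 1.} Let $f=U/2+d\log t$. Then $\E_{p_{t_1}}f-\E_{p_{t_0}}f=H/2+dL=\cR$. By \eqref{e:H}, $\cS(f)=H/2$. By Lemma~\ref{l:tweedie},
\[
\cT_0(f)=\int_{t_0}^{t_1}\E_{p_t}\Big(\frac t2\,\partial_tU+d\Big)^2\frac{dt}t\le\Big(\frac d8+d^2\Big)L .
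\]
So $\cE(f)\le\cR+L/8$, and $c=\varepsilon/\sqrt{\cE(f)}$ satisfies
\[
c\,\cR\ge\frac{\varepsilon\cR}{\sqrt{\cR+L/8}}\ge\varepsilon\sqrt{\cR-L/8}.
\]

\paragraph{Part 2.} Let $f(y)=\frac12\log(\|y\|^2+t_0)$, which has $\cT_0(f)=0$. We have $\|\nabla f\|\le1/\|y\|$ and $\E\|Z\|^{-2}=1/(d-2)$, so $\cS(f)\le L/(d-2)$. Also,
\[
\E_{p_{t_1}}f-\E_{p_{t_0}}f\ge\frac L2-\frac12\E\log\big(1+\|Z\|^{-2}\big)\ge\frac12\Big(L-\frac1{d-2}\Big)>0 .
\]
The square of the last expression, divided by $L/(d-2)$, is at least $((d-2)L-2)/4$. Take $c=\varepsilon/\sqrt{\cS(f)}$. \qed

\section{Score oracles: proof of Theorem~\ref{t:oracle}}\label{a:oracle}

\subsection{Lower bound}

We handle adaptivity by rotation invariance, as in lower bounds for trace and rank estimation \citep{wimmer2014,sun2019}. By scaling, take $t_0=1$. Put $n=N+1$ and $k=\lceil6\Delta\rceil\le7\Delta$. We may assume $d>900\Delta^2$ and $n\le d/8$, since otherwise the claim is immediate. In particular $k\le d/8$.

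\paragraph{Reduction to rank testing.} Let $\mu=\cN(0,P)$, where $P$ is a uniformly random orthogonal projection of rank $r\in\{\lfloor d/2\rfloor,\lfloor d/2\rfloor+k\}$. Then
\[
\nabla\log p_t(y)=-\frac yt+\frac{Py}{t(1+t)},\qquad
-\log p_1(y)=\frac d2\log(2\pi)+\frac r2\log2+\frac{\|y\|^2}2-\frac{\|Py\|^2}4 .
\]
A score call can be simulated by one product with $P$. One further product generates the input: for $g\sim\cN(0,I)$, the point $y=g+(\sqrt2-1)Pg$ has law $p_1$, and $Py=\sqrt2Pg$ is known.

An estimate of $\log p_1(y)$ within $\Delta$ therefore determines $r$ within $2\Delta/\log2<k/2$. So $n$ products distinguish the two ranks with probability at least $2/3$. The two transcript laws are then at total variation distance at least $1/3$. By Pinsker's inequality, their KL divergence is at least $2/9$.

\paragraph{Information in one product.} Let $W_j$ be the span of the first $j$ queries and their answers. It is invariant under $P$, and $P$ is known on it. We may therefore assume that the next query $q$ is a unit vector in $W_j^\perp$.

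We claim that $\dim W_j=2j$ almost surely and that, given the transcript, $P$ restricted to $W_j^\perp$ is a uniformly random projection of rank $r-j$. This holds for $j=0$. If it holds for $j$, then
\[
Pq=\beta q+\sqrt{\beta(1-\beta)}\,w,\qquad \beta\sim\mathrm{Beta}\Big(\frac{r-j}2,\frac{d-r-j}2\Big),
\]
where $w$ is an independent uniform unit vector in $W_j^\perp\cap q^\perp$. The span of $q$ and $w$ is invariant under $P$, which has rank one there. The conditional law of $P$ is invariant under the orthogonal maps fixing $W_{j+1}$ pointwise. These maps act transitively on the projections of rank $r-j-1$ in $W_{j+1}^\perp$, which proves the claim for $j+1$.

Only the law of $\beta$ depends on $r$. Its two parameters $a,a'$ have a fixed sum, and changing $r$ shifts them by $\pm k/2$. Along this shift both remain at least $d/8$. Beta laws with a fixed parameter sum form a one-parameter exponential family. The second derivative of its log-partition function is
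\[
(\log\Gamma)''(a)+(\log\Gamma)''(a')\le\frac2a+\frac2{a'}\le\frac{32}d ,
\]
where we used $(\log\Gamma)''(a)=\sum_{i\ge0}(a+i)^{-2}\le2/a$ for $a\ge1$. So each answer contributes at most $\frac12(k/2)^2\cdot32/d=4k^2/d$ to the KL divergence. By the chain rule, $4nk^2/d\ge2/9$. Hence $n\ge d/(18k^2)\ge d/(900\Delta^2)$. \qed

\subsection{Upper bound}

Starting from the input $y_0$, draw $y_{j+1}\sim\cN(y_j,(u_{j+1}-u_j)I)$ for $0\le j<N$. Let $\mathbf P$ be the law of the path when $y_0=Y_{t_0}$. Given $X$ and $y_{j+1}$, the law of $y_j$ is
\begin{equation}\label{e:bridge}
\cN\big(e^{-\kappa}y_{j+1}+(1-e^{-\kappa})X,\ u_j(1-e^{-\kappa})I\big).
\end{equation}
Let $\mathbf Q$ be the backward chain that starts from $y_N\sim\cN(0,t_1I)$ and uses the kernels \eqref{e:bridge} with $X$ replaced by $\hat x_{j+1}=y_{j+1}+u_{j+1}\hat s(y_{j+1},u_{j+1})$. The estimate of $\log p_{t_0}(y_0)$ is
\[
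\log\mathbf Q(y_0,\dots,y_N)-\log\mathbf P(y_1,\dots,y_N\mid y_0).
\]
It takes $N$ calls, and its error is exactly $\log(d\mathbf Q/d\mathbf P)$. Write $\mathsf K=\KL(\mathbf P\,\|\,\mathbf Q)$. Since $(\log a)_+\le(a-1)_+$, Pinsker's inequality gives
\begin{equation}\label{e:pinsker}
\E_{\mathbf P}\Big|\log\frac{d\mathbf Q}{d\mathbf P}\Big|\le\mathsf K+2\,\mathrm{TV}(\mathbf P,\mathbf Q)\le\mathsf K+\sqrt{2\mathsf K}.
\end{equation}

We bound $\mathsf K$ by the chain rule, run backward along the path. By convexity, the initial term is at most $\E\|X\|^2/(2t_1)\le\varepsilon^2/2$. Put $\gamma_j=1/u_j$ and $e_j=\E\|X-\E[X\mid y_j]\|^2$, so that $e_j\le d\,u_j$. Comparing both kernels with \eqref{e:bridge} shows that step $j$ contributes
\[
\tfrac12(\gamma_j-\gamma_{j+1})\,\E\|X-\hat x_{j+1}\|^2-I(X;y_j\mid y_{j+1}).
\]
The I-MMSE identity \citep{guo2005} states that the derivative of $I(X;Y_{1/\gamma})$ in $\gamma$ is half the minimum mean-square error. That error is nonincreasing in $\gamma$, so
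\[
I(X;y_j\mid y_{j+1})=I(X;y_j)-I(X;y_{j+1})\ge\tfrac12(\gamma_j-\gamma_{j+1})\,e_j .
\]
By Lemma~\ref{l:tweedie},
\[
\E\|X-\hat x_{j+1}\|^2=e_{j+1}+u_{j+1}^2\,\E_{p_{u_{j+1}}}\|\hat s-\nabla\log p_{u_{j+1}}\|^2 .
\]
Since $\gamma_j-\gamma_{j+1}=(e^\kappa-1)\gamma_{j+1}$, the score errors contribute at most $\varepsilon^2/2$ in total. The remaining terms sum to
\begin{align*}
\frac{e^\kappa-1}2\sum_{j=0}^{N-1}\gamma_{j+1}(e_{j+1}-e_j)
&=\frac{e^\kappa-1}2\Big(\gamma_Ne_N-\gamma_0e_0+(1-e^{-\kappa})\sum_{j=0}^{N-1}\gamma_je_j\Big)\\
&\le\kappa\,d\,(1+L)\le\frac{\varepsilon^2}2 ,
\end{align*}
where we used $\kappa\le\varepsilon^2/(4dL)\le1$. Thus $\mathsf K\le3\varepsilon^2/2$, and \eqref{e:pinsker} is at most $4\varepsilon$. \qed

\end{document}
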